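# Optimal Terminal Embeddings for Subspace Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A terminal embedding maps $n$ data points to a low-dimensional space in which their distances to an arbitrary query point can still be reproduced. This paper treats queries which are themselves $K$-dimensional, such as subspaces, flats, cones and dictionaries. We show that $O(K\epsilon^{-2}\ln n)$ dimensions suffice to reproduce, up to a factor $1\pm\epsilon$, the distance from every data point to every point of every query. For small $\epsilon$ and $n\ge (K/\epsilon^2)^2$ this order is optimal, even among nonlinear, data-dependent embeddings. The results extend to data on a union of subspaces. For probability distributions we give an averaged version whose dimension does not depend on the size of the support.

## 1 Introduction

Let $X$ be a set of data in a real Hilbert space $H$. Many models of such data consist of a linear map $T:\mathbb R^K\to H$, which approximates a point $x$ by $Ty$ for a suitable code $y$. We ask for a low-dimensional image of $X$, fixed before the model is known, in which all the errors $\|x-Ty\|$ can be reproduced.

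Call a map $f:X\to\mathbb R^m$ a *$K$-terminal embedding* with accuracy $\epsilon$ if for every linear $T:\mathbb R^K\to H$ there is a linear $T':\mathbb R^K\to\mathbb R^m$ such that

$$(1-\epsilon)\|x-Ty\|\le\|f(x)-T'y\|\le(1+\epsilon)\|x-Ty\|\quad\text{for all }x\in X,\ y\in\mathbb R^K. \tag{1}$$

Even when $f$ is linear, $T'=fT$ will not do, because the range of $T$ may meet the kernel of $f$.

With $K=1$ and $y=1$ the query is a single point, and (1) defines the terminal embeddings of Elkin, Filtser and Neiman [7]. For $n$ data points these exist in dimension $O(\epsilon^{-4}\ln n)$ by [13], and in the optimal dimension $O(\epsilon^{-2}\ln n)$ by Narayanan and Nelson [17]. They are a standard means of removing the ambient dimension from bounds for center-based clustering [8, 3].

These embeddings are nonlinear in the query point, so they do not carry subspaces to subspaces. Bucarelli et al. [3] identify this as the obstacle to extending the method to subspace clustering, and report that they could not prove a substitute. Our first result supplies one.

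Throughout, $H_0\subseteq H$ is a finite-dimensional subspace containing the data, and $G:H_0\to\mathbb R^m$ has independent $N(0,1/m)$ entries in an orthonormal basis. No bound depends on $\dim H_0$. We regard $\mathbb R^m$ as a subspace of $\mathbb R^{m+K}$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

**Theorem 1.** *Let $X$ be a union of $n$ subspaces of dimension at most $r\ge1$, let $\epsilon,\delta\in(0,1)$, and suppose that*
$$m\ge C\epsilon^{-2}\big(K(r+\ln n)+\ln(1/\delta)\big).$$
*Then with probability at least $1-\delta$ the map $f=G$ has both of the following properties.*

*(i) For every linear $T:\mathbb R^K\to H$ there is a linear $T':\mathbb R^K\to\mathbb R^{m+K}$ satisfying (1).*

*(ii) For every linear $T':\mathbb R^K\to\mathbb R^{m+K}$ there is a linear $T:\mathbb R^K\to H_0\oplus\mathbb R^K$ satisfying (1).*

A set of $n$ points lies on $n$ lines, so it has a $K$-terminal embedding of dimension $O(K\epsilon^{-2}\ln n)$.

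The embedding in Theorem 1 is linear and does not look at the data. The next result shows that nothing is gained by giving up either property. We write $d(x,A)$ for the distance from a point to a set, and $\operatorname{aff}A$ for the affine hull.

**Theorem 2.** *Let $0<\epsilon\le1/200$ and $n\ge2$.*

*(i) For every $K\ge 1$ there is a set $X$ of at most $n$ points in a Euclidean space with the following property. If a map $f:X\to\mathbb R^m$ satisfies*
$$(1-\epsilon)\,d(x,\operatorname{aff}A)\le d\big(f(x),\operatorname{aff}f(A)\big)\le(1+\epsilon)\,d(x,\operatorname{aff}A) \tag{2}$$
*for all $x\in X$ and all affinely independent $A\subseteq X$ with $1\le|A|\le K$, then*
$$m\ge\frac{cK}{\epsilon^2}\ln\frac{\epsilon^2n}{K\ln n}.$$

*(ii) Let $K\ge2$ and $n\ge K/\epsilon^2$. Every $K$-terminal embedding with accuracy $\epsilon$ of a union of $n$ mutually orthogonal $r$-dimensional subspaces has dimension at least $cKr/\epsilon^2$.*

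A $K$-terminal embedding satisfies (2). Indeed, if the points of $A$ are columns of $T$, then (1) forces their images to be the corresponding columns of $T'$. For $\epsilon\le 1/200$ and $n\ge(K/\epsilon^2)^2$ the optimal dimension is therefore $\Theta(K\epsilon^{-2}\ln n)$ for $n$ points. If also $K\ge2$, it is $\Theta(K\epsilon^{-2}(r+\ln n))$ for $n$ subspaces. The case $K=1$ of part (i) is the lower bound of Larsen and Nelson [10]. We know of no earlier determination of the optimal dimension for general $K$.

The factor $\ln n$ pays for a guarantee at every data point, and it disappears if a small average error is allowed. For a probability measure $\mu$ on $H_0$ with finite second moment let
$$E^*=\min_{L_1,\dots,L_k}\ \mathbb E_{x\sim\mu}\min_{t\le k}d(x,L_t)^2,$$
where the $L_t$ range over subspaces of dimension at most $K$.

**Theorem 3.** *Let $\epsilon,\delta\in(0,1)$ and $m\ge C\epsilon^{-2}(K(K+\ln k)+\ln(1/\delta))$. With probability at least $1-\delta$ the following holds. For all linear $T_1,\dots,T_k:\mathbb R^K\to H$ there are linear $T_1',\dots,T_k':\mathbb R^K\to\mathbb R^{m+K}$ and a function $\tau\ge0$ with $\mathbb E_\mu\tau\le\epsilon E^*$, such that*
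$$\big|\,\|Gx-T_t'y\|^2-\|x-T_ty\|^2\big|\le\epsilon\|x-T_ty\|^2+\tau(x)$$
*for all $x\in H_0$, $y\in\mathbb R^K$ and $t\le k$. The same is true if the $T_t'$ are given and maps $T_t:\mathbb R^K\to H_0\oplus\mathbb R^K$ are sought.*

Section 2 applies these results to some familiar models and compares them with earlier work. The proofs are in Section 3.

## 2 Examples of queries

### 2.1 Subspaces and flats

A flat of dimension $j$ has the form $\{Ty:y_1=1\}$ with $K=j+1$. Taking $x=0$ in (1) shows that $T$ and $T'$ have the same kernel, so $\{T'y:y_1=1\}$ is again a $j$-flat. By Theorem 1, any $n$ points can thus be mapped into $O((j+1)\epsilon^{-2}\ln n)$ dimensions so that every flat of dimension at most $j$ has a counterpart of equal dimension. Its distance from each data point is correct up to $1\pm\epsilon$.

Magen [12] obtained this dimension for flats spanned by data points, that is, for property (2). Theorem 1 covers all flats at the same cost.

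Theorem 2 shows that both results are optimal in the range stated above, even if the codes need not be preserved. For suppose that every flat of dimension less than $K$ has a counterpart as just described. The counterpart of $\operatorname{aff}A$ contains $f(A)$. By induction on $|A|$, the set $f(A)$ is affinely independent and the counterpart equals $\operatorname{aff}f(A)$. This gives (2).

### 2.2 Projective clustering and coresets

In projective clustering a solution consists of $k$ flats of dimension $j$, and each point pays a fixed power of its distance to the nearest one. We apply Theorem 1 to each flat separately, with $K=j+1$. The payment of every point is then preserved, for every solution, in a dimension which does not depend on $k$.

For comparison, Kerber and Raghvendra [9] preserve the cost of the best flat for every subset of the data in dimension $O(K^2\epsilon^{-3}\ln(K/\epsilon)\ln n)$. Charikar and Waingarten [4] remove the dependence on $n$ for the optimal cost of a single flat. Neither result reproduces the individual errors of a given solution. In [3] these errors are approximated additively, by a projection which depends on the solution.

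Individual errors are what is needed for coresets, which are weighted subsets approximating the cost of all solutions. An $\epsilon$-coreset of $GX$ in $\mathbb R^{m+K}$ yields an $O(\epsilon)$-coreset of $X$ in $H$, because every term of both weighted sums changes by a factor $1\pm O(\epsilon)$. In any coreset bound valid for arbitrary real data, the ambient dimension may therefore be replaced by $O(K\epsilon^{-2}\ln n)$.

### 2.3 Nonnegative and sparse codes

Inequality (1) holds code by code. It therefore preserves the reconstruction error $\inf_{y\in Y}\|x-Ty\|^2$ for all codebooks $Y\subseteq\mathbb R^K$ at once. This covers the coding schemes of [15], among them nonnegative matrix factorization and $\ell_1$-constrained coding. A code which is optimal for $Gx$ and $T'$ is also optimal for $x$ and $T$, up to a factor $1+O(\epsilon)$.

If codes have one nonzero entry, the columns of $T$ can be treated one at a time and $O(\epsilon^{-2}\ln n)$ dimensions suffice. If two nonzero entries are allowed, the full lower bound of Theorem 2(i) already applies to (1); see Remark 1.

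For a distribution, consider the loss $\ell(x)=\min_t\inf_{y\in Y}\|x-T_ty\|^2$, and define $\ell'$ in the same way from the $T_t'$. Since $\mathbb E_\mu\ell\ge E^*$, Theorem 3 gives
$$\mathbb E_{x\sim\mu}|\ell'(Gx)-\ell(x)|\le2\epsilon\,\mathbb E_{x\sim\mu}\ell(x).$$
So the loss is reproduced as a function in $L_1(\mu)$. The random projection results of [6, 14] concern the total cost.

### 2.4 Polygonal curves

A family of polygonal curves with $n$ edges in total lies in a union of $n$ planes through the origin. A query curve with $K$ vertices is the image under some $T$ of the path through the unit vectors of $\mathbb R^K$. Theorem 1 with $r=2$ preserves the distance between any point of a data curve and any point of the query, in dimension $O(K\epsilon^{-2}\ln 2n)$. It therefore preserves their Fréchet and Hausdorff distances. Terminal dimension reduction for time series has recently been studied by Munteanu et al. [16].

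## 3 Proofs

After collecting some tools, we prove Theorems 1 and 3 by one construction, and then turn to Theorem 2.

### 3.1 Notation and auxiliary results

We write $\|\cdot\|_\infty$ for the operator norm and $\|\cdot\|_1$ for the trace norm. A *contraction* is an operator $U$ with $\|U\|_\infty\le1$. For a vector $z$ and $v\in\mathbb R^K$, the operator $z\otimes v$ is $y\mapsto\langle v,y\rangle z$. Every operator $M$ on $\mathbb R^K$ with values in a Hilbert space satisfies

$$\|M\|_1=\max_{\|U\|_\infty\le1}\operatorname{tr}(U^*M)=\min_{(e_a)}\sum_{a=1}^K\|Me_a\|, \tag{3}$$

where the minimum is over orthonormal bases of $\mathbb R^K$. For the second identity, note that $M=\sum_aMe_a\otimes e_a$ and that the right singular vectors attain the minimum.

For a bounded set $B$ in a Euclidean space let $\gamma(B)=\mathbb E\sup_{z\in B}|\langle g,z\rangle|$, with $g$ standard Gaussian. Passing to the convex hull does not change $\gamma$. We use the following deviation inequality [11].

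**Theorem 4.** *If $\Gamma$ is a matrix with $p$ rows and independent standard Gaussian entries, then*
$$\mathbb E\sup_{z\in B}\big|\,\|\Gamma z\|-\sqrt p\,\|z\|\,\big|\le C\gamma(B).$$

We also use Gaussian concentration (see [2]), in the following form.

**Theorem 5.** *If $\Psi$ is $1$-Lipschitz for the operator norm, then for all $t>0$*
$$\Pr\{\Psi(G)>\mathbb E\Psi(G)+t\}\le e^{-mt^2/2}.$$

Two standard Gaussian estimates will be needed. If $B$ is the union of the unit balls of $N$ subspaces of dimension at most $p$, then
$$\gamma(B)\le\sqrt p+\sqrt{2\ln N}. \tag{4}$$
If $g$ is standard Gaussian in $\mathbb R^p$ and $q\ge 2$, then
$$(\mathbb E\|g\|^q)^{1/q}\le\sqrt{p+q}. \tag{5}$$

In a normed space of dimension $p$, a ball of radius $R$ can be covered by at most $(1+2R/t)^p$ balls of radius $t$. Such a space also has an Auerbach basis: a basis of unit vectors in which every coefficient of a vector $z$ is at most $\|z\|$ in absolute value.

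The following lemma plays the role which the nearest data point has for point queries. Its proof is a maximal volume argument, of the kind used in [1, 18] to compare Kolmogorov widths with approximation by spans of elements.

**Lemma 1.** *Let $X=L_1\cup\dots\cup L_n$ be a union of finite-dimensional subspaces of a Hilbert space, and let $V$ be a subspace of dimension at most $K$. There is a sum $F=L_{i_1}+\dots+L_{i_{2K}}$, with repetitions allowed, such that $d(x,F)\le2d(x,V)$ for all $x\in X$.*

*Proof.* If the span of $X$ has dimension at most $2K$, it is itself such a sum. Otherwise fix $t>0$ and consider the compact set $X_t=\{x\in X:d(x,V)+t\|x\|\le1\}$. Choose $x_0,\dots,x_{2K}\in X_t$ spanning a parallelepiped of maximal volume. This volume is positive.

Let $Z$ be the span of these points and $(x_b^*)$ the dual basis of $Z$. Then $h_b=1/\|x_b^*\|$ is the distance from $x_b$ to the span of the other points. Let $P$ be the orthogonal projection onto $Z\cap V^\perp$, a space of dimension at least $K+1$. Since $\|Px_b\|\le d(x_b,V)\le1$,
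$$K+1\le\operatorname{tr}P=\sum_b\langle Px_b,x_b^*\rangle\le\frac{2K+1}{\min_bh_b}.$$
Hence $h_b\le2$ for some $b$.

Let $F_t$ be a sum of the required form which contains the other $2K$ points. Replacing $x_b$ by any $x\in X_t$ cannot increase the volume, so $d(x,F_t)\le h_b\le 2$. By homogeneity, $d(x,F_t)\le2(d(x,V)+t\|x\|)$ on $X$. There are finitely many sums, so one of them occurs for a sequence $t\to0$. ∎

### 3.2 Proof of the upper bounds

Lemma 1 splits $T$ into a part with values in one of finitely many subspaces $F$, to which $G$ is applied directly, and a remainder. We factor the remainder as $US$, with $S$ a $K\times K$ matrix and $U$ a partial isometry. Then we keep $S$ and replace $U$.

Such a factorization, and the use of concentration to pay only additively for a finite union, appear in the generalization bounds of Maurer and Pontil [15]. The replacement for $U$ comes from a minimax argument and additional coordinates, as for point queries in [13, 17]. In [17] this requires $G$ to preserve Euclidean norms on a convex hull of vectors. Here it requires $G$ to preserve trace norms on a convex set of operators.

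Fix $X=L_1\cup\dots\cup L_n\subseteq H_0$ with $\dim L_i\le r$. Let $\mathcal F$ be the family of sums in Lemma 1, so that $|\mathcal F|\le n^{2K}$. For $F\in\mathcal F$ put
$$Z_F=\{z:\|z\|\le1,\ z\in F+L_i\text{ for some }i\}.$$

We also fix a probability measure $\nu$ on the unit ball of $H_0$, and an exponent $q\in[2,\infty)$ with conjugate $q'$. These are needed only for Theorem 3. Let $\mathcal M_F$ be the set of operators
$$M=\sum_l\lambda_l\,z_l\otimes v_l+\int u\otimes\phi(u)\,d\nu(u), \tag{6}$$
where $\lambda$ is a finite probability vector, $z_l\in Z_F$, $v_l\in\mathbb R^K$ has norm at most $1$, and $\phi$ lies in the unit ball of $L_{q'}(\nu;\mathbb R^K)$.

Each of the two terms ranges over a compact convex set containing $0$; for the second term this follows from weak compactness of the ball. So $\mathcal M_F$ is compact and convex. Its elements satisfy $\|M\|_1\le2$. Define
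$$\Phi_F(G)=\sup_{M\in\mathcal M_F}\big|\,\|GM\|_1-\|M\|_1\big|.$$

**Proposition 1.** *Let $\eta,\delta\in(0,1)$ and $m\ge C\eta^{-2}(K(r+\ln n+q)+\ln(1/\delta))$. With probability at least $1-\delta$ we have $\Phi_F(G)\le\eta$ for all $F\in\mathcal F$.*

*Proof.* Passing from Euclidean norms to trace norms costs a factor $\sqrt K$. We arrange the proof so that this factor multiplies neither the contribution of $\dim F$ nor that of $\ln|\mathcal F|$.

Fix $F$ and let $p=\dim F\le2Kr\le m$. Let $\Pi$ be the orthogonal projection onto $F$, and $\Pi^\perp=I-\Pi$. Let $B$ be the convex hull of
$$\Pi^\perp Z_F\ \cup\ \Big\{\Pi^\perp\!\int\psi(u)\,u\,d\nu(u):\|\psi\|_{L_{q'}(\nu)}\le1\Big\}.$$
This is a symmetric subset of the unit ball of $F^\perp$. The set $\Pi^\perp Z_F$ lies in the union of the unit balls of the $n$ spaces $\Pi^\perp L_i$. By (4), Hölder's inequality and (5),
$$\gamma(B)\le\sqrt r+\sqrt{2\ln n}+\mathbb E\|\langle g,\Pi^\perp u\rangle\|_{L_q(\nu)}\le Cw,\qquad w:=\sqrt{r+\ln n+q}.$$

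Almost surely $G$ is injective on $F$. Let $J:F\to\mathbb R^m$ be the isometry in the polar decomposition of $G|_F$, and let $P$ be the orthogonal projection onto its range $GF$. Conditionally on $G|_F$, the restrictions of $\sqrt m\,PG$ and $\sqrt m\,(I-P)G$ to $F^\perp$ are standard Gaussian matrices with $p$ and $m-p$ rows. Put
$$\theta=\sqrt{1-p/m},\qquad \tilde G=J\Pi+(I-P)G\Pi^\perp,\qquad \tilde M=\Pi M+\theta\,\Pi^\perp M.$$
We compare the trace norms of $GM$, $\tilde GM$, $\tilde M$ and $M$ in turn.

*First comparison.* We have $G-\tilde G=(G-J)\Pi+PG\Pi^\perp$. Applying the triangle inequality to (6) gives
$$\|(G-\tilde G)M\|_1\le2\|(G-J)\Pi\|_\infty+\sup_{z\in B}\|PGz\|+\Big(\int\|PG\Pi^\perp u\|^q\,d\nu\Big)^{1/q}.$$
Here $\|(G-J)\Pi\|_\infty$ is the supremum of $|\,\|Gz\|-\|z\|\,|$ over the unit ball of $F$. Theorem 4 bounds the expectations of the first two terms, and (5) bounds that of the third. Thus
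$$\mathbb E\sup_M\|(G-\tilde G)M\|_1\le C(\sqrt p+w)/\sqrt m. \tag{7}$$

*Second comparison.* Let $\beta=\sup_{z\in B}|\,\|(I-P)Gz\|-\theta\|z\|\,|$. By Theorem 4, $\mathbb E\beta\le Cw/\sqrt m$. For $M$ as in (6) and $y\in\mathbb R^K$ we have $\Pi^\perp My\in\omega(y)B$, where
$$\omega(y)=\sum_l\lambda_l|\langle v_l,y\rangle|+\|\langle\phi,y\rangle\|_{L_{q'}(\nu)}.$$
By orthogonality,
$$\|\tilde GMy\|^2=\|\Pi My\|^2+\|(I-P)G\Pi^\perp My\|^2,\qquad \|\tilde My\|^2=\|\Pi My\|^2+\theta^2\|\Pi^\perp My\|^2.$$
It follows that $|\,\|\tilde GMy\|-\|\tilde My\|\,|\le\beta\,\omega(y)$.

For any orthonormal basis $(e_a)$ we have $\sum_a|\langle v_l,e_a\rangle|\le\sqrt K$. Two applications of Hölder's inequality, with $q'\le 2$, also give
$$\sum_a\|\langle\phi,e_a\rangle\|_{L_{q'}}\le K^{1/q}\Big(\int\sum_a|\langle\phi,e_a\rangle|^{q'}d\nu\Big)^{1/q'}\le K^{1/q}K^{1/q'-1/2}=\sqrt K.$$
So $\sum_a\omega(e_a)\le2\sqrt K$ for every basis, and the last expression in (3) yields
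$$\big|\,\|\tilde GM\|_1-\|\tilde M\|_1\big|\le2\sqrt K\,\beta. \tag{8}$$

*Third comparison.* We have $\|M-\tilde M\|_1\le2(1-\theta)\le2\sqrt{p/m}$.

Together with (7), (8) and $p\le 2Kr$, this gives $\mathbb E\Phi_F(G)\le Cw\sqrt{K/m}$. Since $\|M\|_1\le2$ on $\mathcal M_F$, the function $\Phi_F$ is $2$-Lipschitz for the operator norm. By Theorem 5 and a union bound, with probability at least $1-\delta$,
$$\max_{F\in\mathcal F}\Phi_F(G)\le Cw\sqrt{\frac Km}+\sqrt{\frac{8(2K\ln n+\ln(1/\delta))}{m}}\le\eta.\qquad∎$$

The next lemma is deterministic and treats both directions at once. We write $\Delta(x,y)$ for the error of the map which is given. So $\Delta(x,y)=\|x-Ty\|$ if $T$ is given, and $\Delta(x,y)=\|Gx-T'y\|$ if $T'$ is given.

**Lemma 2.** *Suppose that $\Phi_F(G)\le\eta\le1/4$ for all $F\in\mathcal F$. Let either $T:\mathbb R^K\to H$ or $T':\mathbb R^K\to\mathbb R^{m+K}$ be given. Then the other map can be chosen, with values in $\mathbb R^{m+K}$ or $H_0\oplus\mathbb R^K$ respectively, so that*
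$$T=T_0+US,\qquad T'=GT_0+U'S.$$
*Here $T_0$ maps $\mathbb R^K$ into some $F\in\mathcal F$, $S$ is a $K\times K$ matrix, and the following hold.*

*(a) $\|USy\|=\|U'Sy\|=\|Sy\|$ for all $y$.*

*(b) The function $\xi(z)=\|U'^*Gz-U^*z\|$ satisfies $\sup_{Z_F}\xi+\|\xi\|_{L_q(\nu)}\le\eta$.*

*(c) For all $x\in X$ and all $y$, both $\|x-T_0y\|$ and $\|Sy\|$ are at most $3\Delta(x,y)$.*

*Proof.* The rank-one operators in $\mathcal M_F$ show that
$$\big|\,\|Gz\|-\|z\|\,\big|\le\eta\|z\|\quad\text{for }z\in F+L_i,\ F\in\mathcal F,\ i\le n. \tag{9}$$

Suppose that $T$ is given. Apply Lemma 1 with $V$ the range of $T$, and let $\Pi$ be the projection onto the resulting $F$. Put $T_0=\Pi T$, and let $T-T_0=US$ be the polar decomposition. For $x\in X$ we have $\|\Pi^\perp x\|\le2d(x,V)\le2\Delta(x,y)$. Hence
$$\|Sy\|=\|\Pi^\perp Ty\|\le3\Delta(x,y),\qquad\|x-T_0y\|^2=\|\Pi(x-Ty)\|^2+\|\Pi^\perp x\|^2\le5\Delta(x,y)^2.$$
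This proves (c).

Let $A$ range over the contractions from $\mathbb R^K$ to $\mathbb R^m$. The minimax theorem for biaffine functions on compact convex sets, together with (3), gives
$$\min_A\max_{M\in\mathcal M_F}\big[\operatorname{tr}(U^*M)-\operatorname{tr}(A^*GM)\big]=\max_{M\in\mathcal M_F}\big[\operatorname{tr}(U^*M)-\|GM\|_1\big]\le\eta.$$
Take a minimizing $A$ and set $U'y=(Ay,(I-A^*A)^{1/2}y)$. This is an isometry into $\mathbb R^{m+K}$, which proves (a). We have $U'^*G=A^*G$ and $\operatorname{tr}(U^*(z\otimes v))=\langle U^*z,v\rangle$. So, by (6) and the duality of $L_q$ and $L_{q'}$, the inner maximum on the left equals $\sup_{Z_F}\xi+\|\xi\|_{L_q(\nu)}$. This proves (b).

Suppose now that $T'$ is given. Apply Lemma 1 to the subspaces $GL_i$ and the range of $T'$. The resulting sum is $GF$ for some $F\in\mathcal F$. By (9), $G$ is injective on $F$. Define $T_0:\mathbb R^K\to F$ by requiring that $GT_0$ be the projection of $T'$ onto $GF$, and let $T'-GT_0=U'S$ be the polar decomposition.

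As before, $\|Sy\|\le3\Delta(x,y)$ and $\|G(x-T_0y)\|\le\sqrt5\,\Delta(x,y)$. Then (c) follows from (9), because $\sqrt5/(1-\eta)\le3$. With $A$ ranging over the contractions from $\mathbb R^K$ to $H_0$,
$$\min_A\max_{M\in\mathcal M_F}\big[\operatorname{tr}(U'^*GM)-\operatorname{tr}(A^*M)\big]\le\max_{M\in\mathcal M_F}\big[\|GM\|_1-\|M\|_1\big]\le\eta.$$
For a minimizing $A$, the isometry $Uy=(Ay,(I-A^*A)^{1/2}y)$ satisfies (a) and (b). ∎

By (a), the terms quadratic in $Sy$ cancel when the two errors are compared. For every $x\in H_0$, with $z=x-T_0y$, we obtain
$$\|Gx-T'y\|^2-\|x-Ty\|^2=\|Gz\|^2-\|z\|^2-2\langle U'^*Gz-U^*z,\,Sy\rangle. \tag{10}$$

*Proof of Theorem 1.* Use Proposition 1 and Lemma 2 with $\eta=\epsilon/90$, $q=2$ and $\nu$ the unit mass at $0$. For $x\in L_i$, the vector $z$ in (10) lies in $F+L_i$. By (9), (b) and (c), the absolute value of (10) is at most
$$3\eta\|z\|^2+2\eta\|z\|\|Sy\|\le45\eta\,\Delta(x,y)^2=\tfrac\epsilon2\Delta(x,y)^2.$$
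Whichever of the two errors $\Delta$ denotes, this implies (1). ∎

*Proof of Theorem 3.* Projecting a subspace onto $H_0$ does not increase its distance to points of $H_0$. By compactness, $E^*$ is therefore attained by subspaces $L_1,\dots,L_k\subseteq H_0$. Let $X$ be their union, so that $n=k$ and $r=K$.

Write each $x\in H_0$ as $x=\bar x+\rho u$, where $\bar x$ is its projection onto the first nearest $L_t$ and $\rho=d(x,X)$. Here $u$ is a unit vector, or $u=0$ if $\rho=0$. Let $\nu$ be the law of $u$ under the probability measure $\rho^2d\mu/E^*$. If $E^*=0$, let $\nu$ be the unit mass at $0$. Put $q=2+\ln k$ and $\eta=\epsilon/4000$. The conclusion of Proposition 1 holds with probability at least $1-\delta/2$.

Let $\zeta(u)$ be the supremum of $|\,\|Gz\|-\|z\|\,|$ over the unit balls of all the spaces $F+L_i+\mathbb Ru$. There are at most $k^{2K+1}$ of these spaces, each of dimension at most $4K^2$. By Theorem 4, (4) and Theorem 5, every fixed $u$ satisfies
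$$(\mathbb E_G\,\zeta(u)^4)^{1/4}\le C\sqrt{K(K+\ln k)/m}.$$
By Jensen's inequality the same bound holds for $\mathbb E_G\|\zeta\|_{L_4(\nu)}$. As $\|\zeta\|_{L_4(\nu)}$ is a $1$-Lipschitz function of $G$, it is at most $\eta$ with probability at least $1-\delta/2$.

Assume that both events occur, and put $\kappa=2\zeta+\zeta^2$. On each space $F+L_i+\mathbb Ru$, the symmetric form $\langle Gz,Gz'\rangle-\langle z,z'\rangle$ has norm at most $\kappa(u)$. Moreover $\|\kappa\|_{L_2(\nu)}\le3\eta$.

Apply Lemma 2 to each of the $k$ given maps, and let $\bar\xi=\max_t\xi_t$. By (b),
$$\|\bar\xi\|_{L_2(\nu)}\le\|\bar\xi\|_{L_q(\nu)}\le k^{1/q}\eta\le3\eta.$$

Fix $t$, $x$ and $y$, drop the index $t$, and evaluate $\zeta,\kappa,\bar\xi$ at $u$. Put $\bar z=\bar x-T_0y$ and $W=\Delta(x,y)+(1+\zeta)\rho$. Then $\Delta(\bar x,y)\le W$, so (c) gives $\|\bar z\|,\|Sy\|\le3W$. Let $\mathcal E$ be the absolute value of (10). Substituting $z=\bar z+\rho u$ gives
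$$\begin{aligned}\mathcal E&\le3\eta\|\bar z\|^2+2\kappa\rho\|\bar z\|+\kappa\rho^2+2(\eta\|\bar z\|+\rho\bar\xi)\|Sy\|\\&\le45\eta W^2+(7\kappa+6\bar\xi)\rho W\\&\le46\eta W^2+(7\kappa+6\bar\xi)^2\rho^2/\eta\\&\le92\eta\,\Delta(x,y)^2+\tau_0(x),\end{aligned}$$
where $\tau_0=\rho^2\big(92\eta(1+\zeta)^2+(7\kappa+6\bar\xi)^2/\eta\big)$. By the definition of $\nu$,
$$\mathbb E_\mu\tau_0\le(368+39^2)\eta E^*\le2000\eta E^*.$$

In both directions $\Delta(x,y)^2\le\|x-Ty\|^2+\mathcal E$. As $92\eta\le1/2$, we conclude that $\mathcal E\le184\eta\|x-Ty\|^2+2\tau_0(x)$. Take $\tau=2\tau_0$. ∎

### 3.3 Proof of the lower bounds

We first bound the dimension needed to preserve sums of $K+1$ vectors, by adapting the counting argument of Larsen and Nelson [10] to a mixed norm. We then show that any map satisfying (2) on a suitable configuration preserves such sums.

**Lemma 3.** *Let $0<\epsilon\le1/200$ and $\Lambda=\epsilon^2n/(K\ln n)>1$. There are an integer $m_0$ with $m_0+1\ge cK\epsilon^{-2}\ln\Lambda$, and subsets $A_0,\dots,A_K$ of some $\mathbb R^D$, each containing $0$ and with $\sum_a|A_a|\le n$, which have the following property. No maps $g_a:A_a\to\mathbb R^{m_0}$ with $g_a(0)=0$ satisfy*
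$$(1-\epsilon)\Big\|v_0-\sum_{a=1}^Kv_a\Big\|\le\Big\|g_0(v_0)-\sum_{a=1}^Kg_a(v_a)\Big\|\le(1+\epsilon)\Big\|v_0-\sum_{a=1}^Kv_a\Big\| \tag{11}$$
*for all choices $v_a\in A_a$.*

*Proof.* Set
$$s=\lfloor(200\epsilon)^{-2}\rfloor,\quad N=\lceil16\Lambda\rceil,\quad D=KsN,\quad n'=\lfloor n/2\rfloor,\quad m_0=\Big\lfloor\frac{Ks\ln N}{20}\Big\rfloor.$$
Then $m_0\le D\le n/(2000\ln n)$, and $m_0$ has the stated size.

Regard $h\in\mathbb R^D$ as an array with $K$ rows, each divided into $s$ blocks of length $N$, and define
$$\|h\|_*=\sum_{a=1}^K\max_l|h(a,l)|.$$
A *pattern* is an array with one entry $1/K$ in each block and zeros elsewhere. There are $N^{sK}$ patterns, each with $\|h\|_*=1$. The $\|\cdot\|_*$-distance between two patterns is the fraction of rows in which they differ.

We claim that there are patterns $h_1,\dots,h_{n'}$ which do not all lie within $\|\cdot\|_*$-distance $1/16$ of any one subspace of dimension at most $m_0$. For $m_0=0$ this is clear, so assume $m_0\ge1$. All distances in the proof of the claim refer to $\|\cdot\|_*$.

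Fix a $1/(32m_0)$-net of the unit ball with at most $(1+64m_0)^D\le n^D\le e^{n'}$ points. Suppose that a subspace $E$ of dimension at most $m_0$ is within $1/16$ of all the $h_i$. The approximating vectors have norm at most $2$. Replace each vector of an Auerbach basis of $E$ by a nearest net point. This moves each approximating vector by at most $1/16$. So all the $h_i$ are within $1/8$ of a subspace $\hat E$ spanned by $m_0$ net points. There are at most $e^{m_0n'}$ such subspaces.

For fixed $\hat E$, cover its ball of radius $9/8$ by at most $19^{m_0}$ balls of radius $1/8$. Every pattern within $1/8$ of $\hat E$ is within $1/4$ of a center. Two patterns within $1/4$ of the same center differ in at most $K/2$ rows. Each center therefore accounts for at most $2^KN^{sK/2}\le N^{3sK/4}$ patterns, where we used $N\ge16$.

Now draw the $h_i$ independently and uniformly. The probability that some $\hat E$ is within $1/8$ of all of them is at most
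$$\big((19e)^{m_0}N^{-sK/4}\big)^{n'}<1,$$
because $m_0\ln(19e)\le4m_0\le(Ks\ln N)/5$. This proves the claim.

Let $u_i=\sqrt{K/s}\,h_i$, which is a Euclidean unit vector. With $e_{a,l}$ the coordinate vectors of $\mathbb R^D$, put
$$A_0=\{0,u_1,\dots,u_{n'}\},\qquad A_a=\{0\}\cup\{e_{a,l}/\sqrt K:l\le sN\}\quad(1\le a\le K).$$
The total size is at most $n'+1+D+K\le n$.

Suppose that (11) holds, and let $v=\sum_{a\ge1}v_a$. Then $\|v\|\le1$ and $\|u_i-v\|^2\le2$. Apply (11) to the three vectors $u_i$, $-v$ and $u_i-v$. Polarization gives
$$\Big|\Big\langle g_0(u_i),\sum_{a\ge1}g_a(v_a)\Big\rangle-\langle u_i,v\rangle\Big|\le6\epsilon.$$

Define a linear map $\Theta:\mathbb R^{m_0}\to\mathbb R^D$ by $(\Theta w)(a,l)=\sqrt s\,\langle w,g_a(e_{a,l}/\sqrt K)\rangle$, and note that $h_i(a,l)=\sqrt s\,\langle u_i,e_{a,l}/\sqrt K\rangle$. The last inequality says that any sum of entries of $\Theta g_0(u_i)-h_i$, with at most one entry from each row, has absolute value at most $6\epsilon\sqrt s$. Pick an entry of largest absolute value in each row, and sum the positive and the negative ones separately. This gives
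$$\|\Theta g_0(u_i)-h_i\|_*\le12\epsilon\sqrt s\le1/16.$$
So the range of $\Theta$ contradicts the claim. ∎

*Proof of Theorem 2(i).* We may assume $\Lambda>1$. Take $m_0$ and the sets $A_a$ from Lemma 3. In $\mathbb R^K\oplus\mathbb R^D$ let $b_1,\dots,b_K$ be the standard basis of the first summand, and let $b_0$ be their average. For a positive integer $R$ let $X_R$ consist of the points
$$x_R(0,v)=Rb_0+v\quad(v\in A_0),\qquad x_R(a,v)=Rb_a+Kv\quad(1\le a\le K,\ v\in A_a).$$
It suffices to show that some $X_R$ has no map into $\mathbb R^{m_0}$ satisfying (2). Suppose that every $X_R$ has such a map $f_R$, translated so that $f_R(Rb_0)=0$.

Put $c_a^R=f_R(Rb_a)$ and $w_a^R(v)=f_R(x_R(a,v))-c_a^R$. By (2) with $|A|=1$, the vectors $c_a^R/R$ and $w_a^R(v)$ are bounded. Pass to a subsequence along which they converge, to $c_a$ and $w_a(v)$ respectively.

For $a\ge2$, property (2) puts $c_a^R/R$ at distance at least $1-\epsilon$ from the affine hull of $c_1^R/R,\dots,c_{a-1}^R/R$. The volumes of the corresponding simplices are thus bounded below, and $c_1,\dots,c_K$ are affinely independent.

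Since $Rb_0\in\operatorname{aff}\{Rb_1,\dots,Rb_K\}$, property (2) also gives coefficients with
$$\sum_{a\ge1}\alpha_a^R=1,\qquad\sum_{a\ge1}\alpha_a^Rc_a^R=0.$$
By the affine independence of the limit points, these coefficients converge to some $\alpha_a$. Let $Q$ be the orthogonal projection onto the orthogonal complement of $\operatorname{span}\{c_a-c_1:1\le a\le K\}$.

Fix $v_a\in A_a$ for $0\le a\le K$, and take $x=x_R(0,v_0)$ and $A=\{x_R(a,v_a):a\ge1\}$. The set $A$ is affinely independent. Its hull contains $Rb_0+\sum_{a\ge1}v_a$, and its direction space converges to a subspace of $\mathbb R^K$. Therefore
$$d(x,\operatorname{aff}A)\to\Big\|v_0-\sum_{a\ge1}v_a\Big\|.$$
Likewise, $\operatorname{aff}f_R(A)$ contains $\sum_{a\ge1}\alpha_a^Rw_a^R(v_a)$, and its direction space converges to the kernel of $Q$. Therefore
$$d\big(f_R(x),\operatorname{aff}f_R(A)\big)\to\Big\|Qw_0(v_0)-\sum_{a\ge1}\alpha_aQw_a(v_a)\Big\|.$$
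So the maps $g_0=Qw_0$ and $g_a=\alpha_aQw_a$ vanish at $0$ and satisfy (11). This contradicts Lemma 3. ∎

*Remark 1.* The same lower bound holds if (1) is required only for codes with at most two nonzero entries. Let $X=\bigcup_aA_a$, and let $T$ have columns $Te_a=v_1+\dots+v_a$. The codes $0$, $e_1$ and $e_a-e_{a-1}$ reproduce the points $0$, $v_1$ and $v_a$ exactly. Hence $f(0)=0$ and $T'e_K=\sum_{a\ge1}f(v_a)$. Then (1) with $x=v_0$ and $y=e_K$ is (11).

*Proof of Theorem 2(ii).* If the columns of $T$ lie in $X$, then (1) forces their images to be the columns of $T'$. Since $K\ge2$, it follows that $f$ is linear on each of the subspaces $L_i$. It therefore extends to a linear map on their orthogonal sum. By (1) again, this map preserves norms up to $1\pm\epsilon$ on every sum of $K+1$ of the $L_i$.

Let $B=f^*f$, and let $x$ be a unit vector in some $L_i$. The component of $Bx-x$ in any sum of $K$ of the subspaces has norm at most $3\epsilon$. Hence $\|Bx-x\|^2\le9\epsilon^2\lceil n/K\rceil$. As $\epsilon^2n/K\ge1$, we get $\|Bx\|^2\le38\epsilon^2n/K$. Summing over an orthonormal basis made of such vectors gives
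$$m\ge\operatorname{rank}B\ge\frac{(\operatorname{tr}B)^2}{\operatorname{tr}B^2}\ge\frac{(1-\epsilon)^4(nr)^2}{38\,nr\,\epsilon^2n/K}\ge\frac{cKr}{\epsilon^2}.\qquad∎$$

## 4 Concluding remarks

Terminal embeddings exist for $K$-dimensional queries, and for large data sets their optimal dimension is of the order of $K$ times that for point queries. A Gaussian projection with $K$ additional coordinates attains it. The main estimate is that such a projection nearly preserves the trace norm on convex hulls of rank-one operators built from the data.

Several questions remain. Our upper and lower bounds need not match when $n$ is close to $K/\epsilon^2$, and we have not proved a lower bound for Theorem 3. The proof of Proposition 1 uses the rotation invariance of $G$, so sparse or fast transforms would need a different argument.

There is also the cost of finding $T'$. After squaring, (1) is a system of linear matrix inequalities in $T'^*T'$ and the $\mathbb R^m$-component of $T'$, so $T'$ solves a semidefinite feasibility problem. For point queries the embedding can be computed in time sublinear in $n$ [5]. We do not know whether this is possible for subspaces.
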